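\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\OL}{\mathit{OL}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\T}{\mathcal{T}}

\title{\bf On Single-Server Online Routing with Spatial Locality:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nomadic (open) online traveling salesman and uncapacitated dial-a-ride problems with one server, in the spatial locality model of Guragain and Sharma. In this model every request originates within distance $\Delta$ of the online server. Their main result is the competitive ratio $\min\{1+\sqrt2,\,2+\Delta/D\}$ for the traveling salesman problem, where the diameter $D$ of the space is assumed to be attained by two request locations. We give a short, self-contained proof of this ratio under the same assumption. Its core is a one-paragraph argument that greedy replanning finishes by time $2\OPT+\Delta$. A second short argument, for a restarting algorithm, gives the same bounds for dial-a-ride. Our algorithms differ from the one Guragain and Sharma propose, and a change is necessary: on a line segment, the ratio of their algorithm can approach $7/3$ while $\Delta/D$ tends to $0$.
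\end{abstract}

\section{Introduction}
We study two routing problems in which requests appear over time in a metric space and a server, starting at an origin, moves with at most unit speed. In the \emph{online traveling salesman problem} (\textsc{oTsp}), a request is a point to be visited. In the \emph{online dial-a-ride problem} (\textsc{oDarp}), it is a ride from a source to a destination. The cost is the time at which all requests have been served. Throughout, there is a single server, it can carry any number of rides, and it is \emph{nomadic}, meaning that it may finish anywhere.

Guragain and Sharma \cite{GS25} introduced the \emph{spatial locality} model, in which each request originates within distance $\Delta$ of the current position of the online server. Let $D$ be the diameter of the space and let $\delta=\Delta/D$. Their main theorem \cite[Theorem~4]{GS25} states the competitive ratio $\min\{1+\sqrt2,2+\delta\}$ for \textsc{oTsp} on arbitrary metric; they write $2.41$ for $1+\sqrt2$. Its companion \cite[Theorem~6]{GS25} states the ratio $\min\{2.457,2+\delta\}$ for \textsc{oDarp}. Both proofs take two of the request locations to be at distance $D$. We call such inputs \emph{spanning}.

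Both proofs also rest on a structural claim about how a shortest tour changes when points are added \cite[Lemma~3]{GS25}. This suggests a question: \emph{can the ratio $2+\delta$ be proved without any structural information on shortest tours?} We show that it can.

\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
\textbf{Source} & \textbf{Bound and inputs} & \textbf{Nomadic} \textsc{oTsp} & \textbf{Nomadic} \textsc{oDarp}\\
\midrule
\cite{Lipmann03}, \cite{BDSW23} & ratio, all inputs & $1+\sqrt2$ & $2.457$\\
Stated in \cite{GS25} & ratio, local and spanning & $\min\{1+\sqrt2,2+\delta\}$ & $\min\{2.457,2+\delta\}$\\
\midrule
\textbf{This paper} & cost, local & $2\OPT+\Delta$ & $2\OPT+\Delta$\\
\textbf{This paper} & ratio, local and spanning & $\min\{1+\sqrt2,2+\delta\}$ & $\min\{1+\sqrt2,2+\delta\}$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for one uncapacitated server on arbitrary metric. The algorithm of \cite{GS25} does not attain the second row (Proposition~\ref{prop:counter}).}
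\label{table:summary}
\end{table}

\medskip
\noindent\textbf{Contributions.} Table~\ref{table:summary} summarizes the bounds. All three results concern inputs with spatial locality $\Delta$.
\begin{itemize}
\item The two theorems of \cite{GS25} are phrased for a particular algorithm. In that literal form they are false, and so is the lemma behind them. The statement to be proved is therefore that the ratios are attainable, as announced in the introduction of \cite{GS25}. We also show that the spanning assumption cannot simply be dropped. The upper bounds use neither fact. (\textbf{Section~\ref{section:lower}})

\item For \textsc{oTsp}, greedy replanning finishes by time $2\OPT+\Delta$. Combined with a known algorithm for large $\delta$, this gives the full ratio $\min\{1+\sqrt2,2+\delta\}$ on spanning inputs. (\textbf{Section~\ref{section:tsp}})

\item For \textsc{oDarp}, a restarting algorithm finishes by time $2\OPT+\Delta$. This gives the ratio $\min\{1+\sqrt2,2+\delta\}$ on spanning inputs, which is at most the ratio stated in \cite{GS25}. (\textbf{Section~\ref{section:darp}})
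\end{itemize}
The upper bounds rely on no outside result; we include a proof of the known bound $1+\sqrt2$. We do not treat the results of \cite{GS25} that are specific to the line, to sequential arrivals, or to several servers.

\medskip
\noindent\textbf{Challenges and Techniques.}
The analysis in \cite{GS25} needs the server to be close to the first outstanding request of a shortest tour from the origin. Locality only places it close to the \emph{newest} request, which may lie anywhere on that tour.

We compare with the optimal offline schedule instead. If the last request is released at time $t$, that schedule ends at most $\OPT-t$ time units after serving it. Hence the online server can reach the \emph{end} of the optimal route by time $\OPT+\Delta$, and walking the route backwards then serves everything. This is the whole argument for \textsc{oTsp}.

Rides cannot be served backwards. For \textsc{oDarp}, the server retraces its steps to the origin at each release and departs again as late as the target $2\OPT+\Delta$ permits. Inserting a single detour into its previous route shows that it always gets back in time.

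\medskip
\noindent\textbf{Previous Work.}
We begin with \textsc{oTsp}. Ausiello et al.\ \cite{AFLST01} introduced the problem and proved the ratio $5/2$ for a greedy algorithm. Their analysis already uses the freedom to traverse an optimal route in either direction, and it is the closest predecessor of Lemma~\ref{lemma:tsp}. Lipmann \cite{Lipmann03} obtained $1+\sqrt2$; see also Bonifaci and Stougie \cite{BS09}. A recent account \cite{BDT26} still lists this as the best ratio known on arbitrary metric. On the line, the optimal ratio is about $2.04$ \cite{Bjelde21}.

For \textsc{oDarp}, replanning and waiting strategies were studied by Ascheuer et al.\ \cite{AKR00}. Balig\'acs et al.\ \cite{BDSW23} proved the ratio $2.457$ for every capacity. Bjelde et al.\ \cite{Bjelde21} proved $1+\sqrt2$ for the preemptive problem on the line. Our Lemma~\ref{lemma:original} is the return-to-origin argument of \cite{Lipmann03,BS09,Bjelde21} and is not new.

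Two further ingredients are borrowed. Bounding the part of an optimal schedule that follows a release at time $t$ by $\OPT-t$ is standard; see \cite{AFLST01,AKR00} and \cite[Observation~1]{BDSW23}. Waiting as long as a target cost permits appears in \cite{BKPS01,Lipmann03}. What we add is the combination of these ideas with locality in Lemmas~\ref{lemma:tsp} and~\ref{lemma:darp}. We know of no treatment of the ratio $2+\delta$ in this model other than \cite{GS25}.

\section{Model}
\label{section:model}
Let $\mathcal M$ be a metric space with origin $o$ and diameter $D>0$. As usual in online routing, any two points $x,y$ are joined in $\mathcal M$ by a path of length $\dist(x,y)$, and the server may change course anywhere. The server is at $o$ at time $0$. We write $\pos(t)$ for the position of the online server at time $t$, and $|P|$ for the length of a route $P$.

An input $\sigma$ is a finite nonempty sequence of requests $r_i=(t_i,e_i,d_i)$, where $r_i$ is revealed at its release time $t_i\ge0$. To serve $r_i$, the server must pick it up at the source $e_i$, no earlier than $t_i$, and then visit the destination $d_i$. In \textsc{oTsp}, $e_i=d_i$. The completion times of the online algorithm and of an optimal offline schedule for the same requests are $\OL(\sigma)$ and $\OPT(\sigma)$. We omit $\sigma$ when it is clear. An algorithm is \emph{$c$-competitive} on a class of inputs if $\OL\le c\cdot\OPT$ on that class. As in \cite{GS25}, running time is unrestricted, and $\Delta$ and $\delta=\Delta/D$ are known in advance.

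\begin{definition}[\textbf{local and spanning inputs}]
An input is \emph{$\Delta$-local} for an online algorithm if $\dist(\pos(t_i),e_i)\le\Delta$ for all $i$. It is \emph{spanning} if two of its locations (sources or destinations) are at distance $D$.
\end{definition}

A spanning input has $\OPT\ge D$, and hence
\begin{equation}\label{eq:span}
2\OPT+\Delta\le(2+\delta)\OPT .
\end{equation}
This is our only use of the assumption, so both theorems below hold whenever $\OPT\ge D$.

For a release time $t$, let $\sigma_t$ consist of all requests released up to and including time $t$, served or not. Let $\T_t$ be a shortest route from $o$ that serves $\sigma_t$ when release times are ignored. Clearly
\begin{equation}\label{eq:opt}
\OPT(\sigma_t)\ge\max\{t,|\T_t|\}.
\end{equation}

\subsection{Online Algorithm for Large Locality}
When $\delta\ge\sqrt2-1$, locality is not needed. Algorithm~\ref{alg:restart} takes as a parameter a rule that assigns a departure time $\tau_t$ to each release time $t$. A release at the very instant of a planned departure cancels that departure.

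\begin{algorithm}[ht]
\caption{\textsc{Restart} with departure rule $\tau$}
\label{alg:restart}
\begin{algorithmic}[1]
\STATE wait at $o$ until the first release
\STATE at every release time $t$, abandon the current plan and do the following:
\STATE \quad walk back to $o$ at unit speed along the route last started (if not already back)
\STATE \quad wait at $o$ until time $\tau_t$ (if that time has not passed)
\STATE \quad depart, traverse $\T_t$ at unit speed, and stop at its end
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textbf{after \cite{Lipmann03,BS09,Bjelde21}}]
\label{lemma:original}
With $\tau_t=\sqrt2\,\OPT(\sigma_t)$, \textsc{Restart} serves every \textsc{oTsp} or \textsc{oDarp} input by time $(1+\sqrt2)\OPT$.
\end{lemma}
\begin{proof}
When the server has advanced a length $s$ along a route $P$, the time is at least $\sqrt2|P|+s\ge(1+\sqrt2)s$ by \eqref{eq:opt}. Waiting and walking back do not lengthen its way back to $o$. So at any time $t$, the way back has length at most $t/(1+\sqrt2)=(\sqrt2-1)t$. If $t$ is the last release time, the server is therefore back by time $\sqrt2\,t\le\sqrt2\,\OPT$. It departs at time $\sqrt2\,\OPT$ on a route of length at most $\OPT$ that serves all requests.
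\end{proof}

\section{Lower Bounds}
\label{section:lower}
This section explains the form of our theorems. It is independent of their proofs.

We write \textsc{GS} for Algorithm~2 of \cite{GS25}. When $\delta<0.41$, it acts as follows at each release time $t$. It computes $\T_t$, moves directly to the first outstanding request on $\T_t$, and follows $\T_t$ from there. Lemma~3 of \cite{GS25} asserts that this first outstanding request is within distance $\Delta$ of the server.

\begin{proposition}[\textbf{a different algorithm is needed}]
\label{prop:counter}
For every integer $n\ge8$, there is a spanning \textsc{oTsp} input on the segment $[-n,n+1]$ with $o=0$ that is $\Delta$-local for \textsc{GS} with $\Delta=2$, and on which \textsc{GS} has
\[
\frac{\OL}{\OPT}\ \ge\ \frac{7n-3}{3n+1}\ >\ 2+\frac{2}{2n+1}\ =\ 2+\delta .
\]
\end{proposition}
\begin{proof}
Release \emph{guide} requests at the points
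\[
-1,-2,\dots,-(n-1),\quad -(n-2),\dots,-1,\quad 1,2,\dots,n-1,\quad n+1,
\]
the first at time $0$ and each later one at the moment its predecessor is served. When the guide at $-(n-1)$ is served, also release a request at $-n$. This input is $2$-local and spanning, and $\delta<0.41$.

The server reaches $-(n-1)$ at time $n-1$. Two requests are now outstanding: the one at $-n$ and the current guide. Let $b\ge0$ be the rightmost point among the origin and the released locations. As long as $b<n$, every shortest route $\T_t$ has length $2b+n$ and ends at $-n$. The guide therefore comes first, and the server moves right to it. In this way the server reaches $n-1$ at time $3(n-1)$, with $-n$ still outstanding.

Now the guide at $n+1$ appears. Visiting $-n$ first costs $3n+1$ from the origin, while visiting $n+1$ first costs $3n+2$. So the first outstanding request on $\T_t$ is $-n$. It is at distance $2n-1>\Delta$ from the server, contrary to \cite[Lemma~3]{GS25}. The server goes to $-n$ and then to $n+1$, which gives
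\[
\OL=3(n-1)+(2n-1)+(2n+1)=7n-3 .
\]

An offline server can go to $-n$ and then sweep right, passing each point $x$ at time $2n+x$. The requests released by time $n-1$ are all present when the sweep begins. Any later guide at $x$ is released by time $2n+x-2$. Thus the sweep serves everything, and $\OPT\le3n+1$. Finally, $\frac{7n-3}{3n+1}-2=\frac{n-5}{3n+1}$ exceeds $\frac{2}{2n+1}$ for $n=8$, and by monotonicity for all $n\ge 8$.
\end{proof}

Since \textsc{oTsp} is a special case of \textsc{oDarp}, the same input also refutes \cite[Theorem~6]{GS25} as a statement about \textsc{GS}.

Next we show that, for $0<\delta\le0.03$, no deterministic algorithm attains $2+\delta$ without some assumption linking the input to $D$. We use the following consequence of the lower bound of Bjelde et al.\ \cite{Bjelde21}: without locality, no deterministic algorithm for nomadic \textsc{oTsp} on $\mathbb R$ is $2.03$-competitive.

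\begin{proposition}[\textbf{an assumption on $D$ is needed}]
For every $\Delta>0$, no deterministic algorithm for nomadic \textsc{oTsp} on $[-1,1]$ with $o=0$ is $2.03$-competitive on all $\Delta$-local inputs.
\end{proposition}
\begin{proof}
Suppose there is one. Scaling space and time by an integer $j$ gives a $2.03$-competitive algorithm $A_j$ for $j\Delta$-local inputs on $[-j,j]$. Any fixed input $\sigma$ on $\mathbb R$ is such an input for all large $j$, because $|\pos(t_i)-e_i|\le t_i+|e_i|$.

Fix a nonprincipal ultrafilter on the positive integers. On input $\sigma$, follow the pointwise limit, along this ultrafilter, of the trajectories of the $A_j$. The limit has speed at most $1$, and its position at time $t$ depends only on the requests released by then. The times at which the $A_j$ serve $r_i$ have a limit in $[t_i,\,2.03\,\OPT(\sigma)]$, and by the speed bound the limit trajectory is at $e_i$ at that time. This is a $2.03$-competitive algorithm on $\mathbb R$, a contradiction.
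\end{proof}

\section{Single-server Online TSP}
\label{section:tsp}
For small $\delta$ we use the classical greedy strategy, Algorithm~\ref{alg:replan}. It needs to know neither $\Delta$ nor $D$.

\begin{algorithm}[ht]
\caption{\textsc{Replan} for nomadic \textsc{oTsp}}
\label{alg:replan}
\begin{algorithmic}[1]
\STATE wait at $o$ until the first release
\STATE at every release time $t$, abandon the current plan and do the following:
\STATE \quad compute a shortest route from $\pos(t)$ through all outstanding requests
\STATE \quad traverse it at unit speed and stop at its end
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Analysis of the Algorithm.} One lemma gives both correctness and the cost bound.

\begin{lemma}
\label{lemma:tsp}
\textsc{Replan} serves every $\Delta$-local \textsc{oTsp} input by time $2\OPT+\Delta$.
\end{lemma}
\begin{proof}
Let a last request be released at time $t$ at the point $e$. Fix an optimal offline schedule; it visits $e$ at some time $t'\ge t$. Consider the route that goes from $\pos(t)$ to $e$, follows the optimal route from that visit to its end, and then walks the entire optimal route backwards. The three parts have lengths at most $\Delta$, $\OPT-t$ and $\OPT$, and the third part visits every request. The route chosen by \textsc{Replan} at time $t$ is no longer than this one and is never abandoned. Hence
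\[
\OL\le t+\Delta+(\OPT-t)+\OPT=2\OPT+\Delta. \qedhere
\]
\end{proof}

\begin{theorem}[\textbf{nomadic oTSP on arbitrary metric}]
\label{theorem:tsp}
Single-server nomadic \textsc{oTsp} with spatial locality $\Delta=\delta D$ has a deterministic algorithm that is $\min\{1+\sqrt2,\,2+\delta\}$-competitive on spanning inputs.
\end{theorem}
\begin{proof}
If $\delta<\sqrt2-1$, run \textsc{Replan} and apply Lemma~\ref{lemma:tsp} and \eqref{eq:span}. Otherwise run the algorithm of Lemma~\ref{lemma:original}.
\end{proof}

\section{Single-server Online DARP}
\label{section:darp}
Here locality restricts only the sources, and destinations may be anywhere. For small $\delta$ we run \textsc{Restart} (Algorithm~\ref{alg:restart}) with the departure rule
\begin{equation}\label{eq:rule}
\tau_t=2\OPT(\sigma_t)+\Delta-|\T_t| .
\end{equation}

\noindent\textbf{Analysis of the Algorithm.} By \eqref{eq:opt}, this rule satisfies
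\begin{equation}\label{eq:late}
\tau_t\ \ge\ \OPT(\sigma_t)+\Delta\ \ge\ \max\{t,|\T_t|\}+\Delta .
\end{equation}

\begin{lemma}
\label{lemma:darp}
With rule \eqref{eq:rule}, \textsc{Restart} serves every $\Delta$-local input of uncapacitated \textsc{oDarp} by time $2\OPT+\Delta$.
\end{lemma}
\begin{proof}
Let $t$ be the last release time; $t\le\tau_t$ by \eqref{eq:late}. It suffices to show that the server is back at $o$ by time $\tau_t$, since it then serves all requests by time $\tau_t+|\T_t|=2\OPT+\Delta$. This is clear if it has not departed before time $t$.

Otherwise, let its last departure before $t$ be at time $a$, along a route $P$. By \eqref{eq:late}, $a\ge|P|+\Delta$. Let $u\le t$ be the first release time after $a$. At time $u$ the server has advanced at most $u-a$ along $P$, and it turns back. So it is back at $o$ by time $2u-a$, and it stays on $P$ throughout $[a,t]$.

Call a request \emph{late} if it is released at time $u$ or after. The route $P$ serves all other requests. Fix an optimal offline schedule for $\sigma$, and let $Q$ be the part of its route from the first pickup of a late request to the end. Then $Q$ serves all late requests, and $|Q|\le\OPT-u$. By locality, $Q$ starts within distance $\Delta$ of a point $x$ of $P$.

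Insert into $P$ the following detour at $x$: go to the start of $Q$, traverse $Q$, and return to $x$ the same way. Since capacity is unbounded, the resulting route serves all of $\sigma$. Therefore
\[
|\T_t|\ \le\ |P|+2\Delta+2(\OPT-u)\ \le\ 2\OPT+\Delta-(2u-a).
\]
This says that $2u-a\le\tau_t$, as required.
\end{proof}

\begin{theorem}[\textbf{nomadic oDARP on arbitrary metric}]
\label{theorem:darp}
Single-server uncapacitated nomadic \textsc{oDarp} with spatial locality $\Delta=\delta D$ has a deterministic algorithm that is $\min\{1+\sqrt2,\,2+\delta\}$-competitive on spanning inputs.
\end{theorem}
\begin{proof}
If $\delta<\sqrt2-1$, run \textsc{Restart} with rule \eqref{eq:rule} and apply Lemma~\ref{lemma:darp} and \eqref{eq:span}. Otherwise run the algorithm of Lemma~\ref{lemma:original}.
\end{proof}

\section{Concluding Remarks}
With spatial locality $\Delta$, a single nomadic server can finish by time $2\OPT+\Delta$ in both \textsc{oTsp} and uncapacitated \textsc{oDarp}. On spanning inputs, this and the known bound $1+\sqrt2$ give the single-server ratios on arbitrary metric announced in \cite{GS25}.

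Our arguments do not extend directly to $k>1$ servers, since a new request is then guaranteed to be close to only one of them. The proofs of the $k$-server ratio $2(1+\delta)$ in \cite[Theorems~8 and~9]{GS25} appeal to the lemma refuted in Proposition~\ref{prop:counter}, and we leave open whether that ratio is attainable. We also leave open whether $2\OPT+\Delta$ is attainable for \textsc{oDarp} with bounded capacity.

\begin{thebibliography}{9}

\bibitem{AKR00}
N.~Ascheuer, S.~O. Krumke, and J.~Rambau.
Online dial-a-ride problems: Minimizing the completion time.
In \emph{STACS}, 2000.

\bibitem{AFLST01}
G.~Ausiello, E.~Feuerstein, S.~Leonardi, L.~Stougie, and M.~Talamo.
Algorithms for the on-line travelling salesman.
\emph{Algorithmica}, 29(4), 2001.

\bibitem{BDSW23}
J.~Balig\'acs, Y.~Disser, F.~Soheil, and D.~Weckbecker.
Tight analysis of the lazy algorithm for open online dial-a-ride.
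In \emph{WADS}, 2023. arXiv:2210.13850.

\bibitem{BDT26}
J.~Balig\'acs, Y.~Disser, and L.~Thelen.
Improved bounds for online TSP on the half-line.
In \emph{SWAT}, 2026. arXiv:2611.24385.

\bibitem{Bjelde21}
A.~Bjelde, J.~Hackfeld, Y.~Disser, C.~Hansknecht, M.~Lipmann, J.~Mei{\ss}ner, M.~Schl\"oter, K.~Schewior, and L.~Stougie.
Tight bounds for online TSP on the line.
\emph{ACM Transactions on Algorithms}, 17(1), 2021.

\bibitem{BKPS01}
M.~Blom, S.~O. Krumke, W.~de~Paepe, and L.~Stougie.
The online TSP against fair adversaries.
\emph{INFORMS Journal on Computing}, 13(2), 2001.

\bibitem{BS09}
V.~Bonifaci and L.~Stougie.
Online $k$-server routing problems.
\emph{Theory of Computing Systems}, 45(3), 2009.

\bibitem{GS25}
S.~Guragain and G.~Sharma.
On the power of spatial locality on online routing problems.
arXiv:2506.17517, 2025.

\bibitem{Lipmann03}
M.~Lipmann.
\emph{On-line Routing}.
PhD thesis, Technische Universiteit Eindhoven, 2003.

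\end{thebibliography}
\end{document}
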